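# Selecting Columns for Rank-k Modified Nyström Approximation from One Sketch: A Threshold at k + 1 Rows

Claude

*Autonomous unpublished manuscript*

**Abstract:** The modified Nyström method of Zhang, Sun, Liu and Chen chooses its $O(k\log k+k/\epsilon)$ columns from a non-adaptive sketch $\Omega A$ with $O(k\log^2k+\log n)$ rows. We determine how few rows are enough for this selection step. The chosen columns must span, with probability $0.9$, a rank-$k$ approximation whose squared Frobenius error is within $1+\epsilon$ of the optimum. With fewer than $k$ rows, every method needs $\Omega(n)$ columns. With $k$ rows, every method needs $\Omega(\epsilon^{-3/2})$ columns in the worst case, and the exponent $3/2$ is attained. Both lower bounds hold for positive semi-definite matrices. With $k+1$ Gaussian rows, $O(k\log k+k/\epsilon)$ columns suffice for every real matrix.

**Keywords:** Nyström method; column subset selection; sketching; lower bounds

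**MSC:** 65F55; 68W20

## 1. Introduction

The modified Nyström method approximates a symmetric matrix $A\in\mathbb R^{n\times n}$ by $CUC^T$, where $C$ consists of columns of $A$ and the core $U$ is fitted to the whole matrix [2]. To come within a factor $1+\epsilon$ of the best rank-$k$ error, $\Theta(k/\epsilon)$ columns are necessary and sufficient [3]. The same is true of column selection in general matrices [4,5].

Zhang, Sun, Liu and Chen [1] find $O(k\log k+k/\epsilon)$ such columns by sketching the residual in the adaptive sampling method of [6,7]. As a consequence, their column indices depend on $A$ only through one product $\Omega A$, with $\Omega$ drawn in advance. Stacking the random matrices in their Algorithms 1 and 2 gives $O(k\log^2k+\log n)$ rows, independently of $\epsilon$. How far can this number be reduced?

In the earlier analyses known to us, the sketch grows with $n$ or with $1/\epsilon$. A constant-factor subspace together with Johnson–Lindenstrauss estimates of the residual norms uses $O(k+\log n)$ rows [12,13]. Leverage score sampling [8,9] starts from a nearly optimal subspace, and the randomized range finder [10] needs about $k/\epsilon$ rows to supply one in expectation, whatever the embedding [11]. Adaptive randomized pivoting takes $t$ columns from a $t$-row sketch, with a bound of $t+1$ times the range finder error [14,15]. We know of no earlier lower bound for arbitrary sketch-based selection rules that exceeds $\Omega(k/\epsilon)$ when the sketch has at least $k$ rows.

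In this paper, we show that a single row changes the exponent of $\epsilon$. The table gives the number of columns needed to span a $(1+\epsilon)$-optimal rank-$k$ approximation with probability $0.9$. Its last two lines are worst cases over $n$.

| Sketch rows | Columns necessary | Columns sufficient |
|---|---|---|
| $t\le k-1$ | $\Omega(n)$ | $n$ |
| $t=k$ | $\Omega(k/\epsilon+\epsilon^{-3/2})$ | $O(k\log k+k\epsilon^{-3/2})$ |
| $t\ge k+1$ | $\Omega(k/\epsilon)$, by [4,5] | $O(k\log k+k/\epsilon)$ |

There are three contributions.

- We construct positive definite matrices on which every $k$-row sketch, followed by any selection rule, needs $\Omega(\epsilon^{-3/2})$ columns (Theorem 3).
- We prove that $k+1$ Gaussian rows give the column count of [1], and that $k$ rows attain the exponent $3/2$ (Theorem 2).
- With a Poisson number of draws, we show that two Gaussian probes give the same expected error bound for adaptive sampling as exact residual norms, while one probe does not (Theorem 1). Algorithm 2 of [1] uses $9\log n$ probes.

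These results concern the choice of indices from a non-adaptive sketch. Forming $C$ and $U$ requires further access to $A$. The $\epsilon^{-3/2}$ lower bound applies to approximations of rank $k$, through which the analysis in [1] passes. We do not claim it for cores of unrestricted rank.

Section 2 fixes the model, and Section 3 develops the sampling lemmas. Sections 4 and 5 give the upper and lower bounds, and Section 6 concludes. The appendices contain the quoted results and the proof of Theorem 2.

## 2. Notation and Preliminaries

Let $A=\sum_i\sigma_iu_iv_i^T\in\mathbb R^{m\times n}$ be a singular value decomposition, with rank-$i$ truncation $A_i=U_i\Sigma_iV_i^T$. Put
$$T=\|A-A_k\|_F^2 .$$
For $S\subseteq[n]$, let $A_S$ be the column submatrix, $P_S$ the orthogonal projector onto its range, and $P_S^\perp=I-P_S$. The coordinate projector onto $S$ is $I_S$. A matrix $W$ is *supported on* $S$ if $I_SW=W$, in which case $P_S^\perp AW=0$.

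A Gaussian matrix has independent $N(0,1)$ entries. We write $y\sim\mathcal{CN}(y_0,K)$ if $y=y_0+K^{1/2}(g_1+\mathrm ig_2)/\sqrt2$ with independent standard Gaussian vectors $g_1,g_2$. SPSD means symmetric positive semi-definite, and $\lesssim$ hides an absolute constant.

**Definition 1.** *A $(t,c)$-selector draws a real matrix $\Omega\in\mathbb R^{t\times m}$ from any distribution not depending on $A$. From $\Omega A$ and its own randomness, which includes $\Omega$, it computes a set $S$ of at most $c$ column indices.*

**Definition 2** ([5,13])**.** *The set $S$ is $\epsilon$-good if $\|A-A_SX\|_F^2\le(1+\epsilon)T$ for some $X$ of rank at most $k$.*

**Definition 3.** *A sample with intensity $\mu\in[0,\infty)^n$ draws index $j$ exactly $N_j\sim\mathrm{Poisson}(\mu_j)$ times, independently over $j$. Its index set is $S=\{j:N_j\ge1\}$.*

Intensities add under independent unions. For every set function $\phi$,
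$$\frac{\partial}{\partial\mu_j}\mathbb E\phi(S)=\mathbb E\big[\phi(S\cup\{j\})-\phi(S)\big].\tag{1}$$
For $J\subseteq\{j:\mu_j>0\}$, let $D_J=\operatorname{diag}(\mathbf 1_{j\in J}N_j/\mu_j)$. Separating bias and variance gives, for fixed $F$ and $V$,
$$\mathbb E\|F(D_J-I)V\|_F^2=\|FI_{J^c}V\|_F^2+\sum_{j\in J}\frac{\|Fe_j\|^2\|V^Te_j\|^2}{\mu_j}.\tag{2}$$
Finally, suppose that $\zeta\ge0$ satisfies $\mathbb P(\zeta>x)\le(16/x)^{p/2}$ for all $x>0$, where $p\ge1$. Integrating the tail gives
$$\mathbb P(\zeta>x)\le4x^{-1/2},\qquad \mathbb E[\zeta\mathbf 1_{\zeta\le x}]\le8x^{1/2},\qquad \mathbb E\zeta\le48\ \text{ if }p\ge3.\tag{3}$$

## 3. Main Lemmas and Theorems

### 3.1. Sampling with Two Probes

The usual variance calculation fails for two probes, because $\mathbb E[1/\chi_2^2]=\infty$. We instead treat them as one complex probe. The resulting sample is a boson point process [16], and its conditional intensity can be bounded from below. Inequality (4) is a shifted form of Marcus's permanent inequality [17], which we prove with Bargmann's commutation relation [18].

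**Lemma 1.** *Let $K$ be SPSD and $y\sim\mathcal{CN}(y_0,K)$, with arbitrary mean $y_0$. Given $y$, let $S$ have intensity $|y_j|^2$. Let $S'$ have the deterministic intensity $[\log(I+K)]_{jj}$. Then $\mathbb E\phi(S)\le\mathbb E\phi(S')$ for every non-increasing set function $\phi$.*

**Proof.** Put $r_j(u)=[K(I+uK)^{-1}]_{jj}$, so that $\int_0^1r_j=[\log(I+K)]_{jj}$. Let $N$ be the counts of a sample $S_u$ with intensity $u|y_j|^2$. We claim that
$$\mathbb E\big[|y_j|^2\mid N\big]\ge r_j(u).\tag{4}$$

Write $y=y_0+K^{1/2}g$. Given $N$, the density of $g\in\mathbb C^n$ is proportional to
$$\prod_l|y_l|^{2N_l}\exp(-\|g\|^2-u\|y\|^2).$$
Complete the square and make a complex affine change of variables. The density becomes proportional to $|f(z)|^2e^{-\|z\|^2}$, where $f$ is a holomorphic polynomial. After a rotation of $z$, we also have $y_j=a+\sqrt{r_j(u)}\,z_1$ for a constant $a$.

On holomorphic polynomials with weight $e^{-\|z\|^2}$, the adjoint of multiplication by $z_1$ is $\partial/\partial z_1$. The operator $L$ of multiplication by $y_j$ therefore satisfies $L^*L-LL^*=r_j(u)I$. Hence $\|Lf\|^2\ge r_j(u)\|f\|^2$, which is (4).

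Let $S'_u$ be an independent sample with intensity $\int_u^1r_j$, and put $R_u=S_u\cup S'_u$. By (1),
$$\frac{d}{du}\mathbb E\phi(R_u)=\sum_j\mathbb E\Big[\big(|y_j|^2-r_j(u)\big)\big(\phi(R_u\cup\{j\})-\phi(R_u)\big)\Big].$$
Conditioning on $N$ and $S_u'$ and applying (4) shows that each term is non-positive. The sets $R_0$ and $R_1$ have the laws of $S'$ and $S$. □

The convexity step in the next proof follows an idea from the analysis of randomly pivoted Cholesky [19].

**Lemma 2.** *Let $F$ be a real matrix with $n$ columns, and let $S$ have intensity $\mu_j\ge[\log(I+F^TF)]_{jj}$. Let $\Pi_S$ project onto the orthogonal complement of the range of $F_S$. Then*
$$\mathbb E\,\Pi_S\preceq(I+FF^T)^{-1}.$$
*In particular, $\mathbb E\|\Pi_SFv\|^2\le\|v\|^2$ for every $v\in\mathbb C^n$.*

**Proof.** We may assume equality in the intensities and discard zero columns $f_j$ of $F$. With $K=F^TF$, the function $r_j(u)$ above equals $f_j^T(I+uFF^T)^{-1}f_j$.

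Let $\Pi$ be the projector for a sample with intensity $\int_0^ur_j$, and put $X(u)=\mathbb E\Pi$. The empty sample has positive probability, so $X(u)\succ0$. By (1) and Cauchy–Schwarz, with $0/0=0$,
$$X'=-\sum_jr_j\,\mathbb E\frac{\Pi f_jf_j^T\Pi}{f_j^T\Pi f_j}\preceq-\sum_jr_j\frac{Xf_jf_j^TX}{f_j^TXf_j}.$$
It follows that
$$(X^{-1})'\succeq\sum_j\frac{r_j}{f_j^TXf_j}f_jf_j^T .$$

Let $\theta$ be the largest number in $(0,1]$ such that $X(u)^{-1}\succeq\theta(I+uFF^T)$ on $[0,1]$. Then $r_j\ge\theta f_j^TXf_j$. Integration from $X(0)=I$ gives
$$X(u)^{-1}\succeq\theta(I+uFF^T)+(1-\theta)I .$$
This contradicts maximality unless $\theta=1$. □

**Theorem 1.** *Fix $B=A-C_1X$, a matrix $V$ with $\rho$ orthonormal columns, and $\tau>0$. Let $\Gamma$ be a $2\times m$ Gaussian matrix, let $S$ have intensity $\frac\tau2\|\Gamma Be_j\|^2$, and put $C=[C_1,A_S]$. If $B\ne0$ and $c=\tau\|B\|_F^2$ denotes the expected number of draws, then*
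$$\mathbb E\|A-CC^\dagger AVV^T\|_F^2\le\|A-AVV^T\|_F^2+\frac\rho c\|B\|_F^2 .$$
*With one Gaussian probe $g$ and intensity $\tau(g^TBe_j)^2$, the inequality fails even if its last term is multiplied by an arbitrary constant.*

**Proof.** The excess over $\|A-AVV^T\|_F^2$ equals $\|(I-CC^\dagger)BV\|_F^2$, and the range of $C$ contains that of $B_S$. Lemmas 1 and 2 with $F=\sqrt\tau B$ bound the expected excess by $\rho/\tau$.

For one probe, take $A=B=V=I_\rho$ and no initial columns. Each column is missed with probability $(1+2\tau)^{-1/2}$. The expected excess is $\rho(1+2\tau)^{-1/2}$, which is not $O(\rho/\tau)$. □

The coefficient $\rho/c$ is the one known for exact residual norms [2,7]. The matrix bound in Lemma 2 is the one that determinantal sampling attains with equality [20].

### 3.2. Leverage Scores of a Small Sketch

In this subsection, $\operatorname{rank}A>k$ and $A$ has no zero column. Let $G$ be a $t\times m$ Gaussian matrix with $t\in\{k,k+1\}$. The leverage scores of the row space $\mathcal Y$ of $GA$ are
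$$\ell_j=\max_{0\ne y\in\mathcal Y}|y_j|^2/\|y\|^2 .$$
Almost surely, they are positive and sum to $t$. The maximum is unchanged if complex combinations of the rows are allowed.

We use the deflation idea familiar from range finders [10]. Fix a subspace $\mathcal F\subseteq\mathbb R^m$ of dimension $t-p$, and let $\tilde A$ be the projection of $A$ onto $\mathcal F^\perp$. Choose $p$ orthonormal vectors orthogonal to $G\mathcal F$, using only the restriction of $G$ to $\mathcal F$. The restriction to $\mathcal F^\perp$ is independent of this choice. Therefore
$$\mathcal Y\text{ contains the rows of a matrix distributed as }\Gamma\tilde A,\quad\Gamma\in\mathbb R^{p\times m}\text{ Gaussian}.\tag{5}$$

The indices $i\le k$ satisfying $(k-i+1)\sigma_i^2\ge T$ form an initial segment $1,\dots,r$, possibly empty. Put
$$B=A-A_r,\qquad d=k-r,\qquad \xi_{ij}=\|V_i^Te_j\|^2 .$$
If $d\ge1$, then $\|B\|_2^2<T/d$. In all cases $\|B\|_F^2\le2T$.

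**Lemma 3.** *For $1\le i\le r$ and $x>0$,*
$$\mathbb P(\xi_{ij}>x\ell_j)\le(16/x)^{(t-i+1)/2}.\tag{6}$$
*If also $x\ge128$, then*
$$\mathbb E\sum_j\xi_{ij}\mathbf 1_{\xi_{ij}>x\ell_j}\le23x^{-1/2}.\tag{7}$$
*If $d\ge1$, then for all $x>0$,*
$$\mathbb P\big(d\|Be_j\|^2>xT\ell_j\big)\le(16/x)^{(t-r)/2}.\tag{8}$$

**Proof.** Suppose that the matrix in (5) satisfies $\|\tilde A\|_2^2\le\alpha$ and $\|\tilde A\|_F^2\le2p\alpha$. We first show that its column $a=\tilde Ae_j$ obeys
$$\mathbb P(\|a\|^2>x\alpha\ell_j)\le(16/x)^{p/2}.\tag{9}$$
Assume $a\ne0$ and $x>16$. Put $\hat a=a/\|a\|$ and $h=\Gamma\hat a$. Then
$$\tilde A^T\Gamma^Th/\|h\|^2=\tilde A^T(\hat a+g/\|h\|),$$
where $g\sim N(0,I-\hat a\hat a^T)$ is independent of $h$. This vector lies in $\mathcal Y$ and has $j$th entry $\|a\|$. With $Q=\|\tilde A^Tg\|^2/\alpha$, we obtain
$$\|a\|^2/(\alpha\ell_j)\le2+2Q/\|h\|^2 .$$

The variable $Q$ is a sum of independent $\chi_1^2$ variables with weights $q_l\in[0,1]$ of total at most $2p$. Since $1-q/2\ge2^{-q}$ on $[0,1]$, we have $\mathbb Ee^{Q/4}=\prod_l(1-q_l/2)^{-1/2}\le2^p$. The probability in (9) is thus at most
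$$\mathbb Ee^{Q/4}\;\mathbb Ee^{-(x-2)\|h\|^2/8}\le2^p(x/4)^{-p/2}.$$
This proves (9).

For (8), take $\tilde A=B$ and $\alpha=T/d$.

For (6), assume $\xi_{ij}>0$. Put $z=U_i\Sigma_i^{-1}V_i^Te_j$ and $\mathcal F=\operatorname{range}(U_i)\cap z^\perp$. Then $p=t-i+1$ and
$$\tilde A=zz^TA/\|z\|^2+(A-A_i).$$
The two summands have orthogonal row spaces and orthogonal column spaces. The first has squared norm $\alpha=\xi_{ij}/\|z\|^2\ge\sigma_i^2$, and its $j$th column has squared norm $\alpha\xi_{ij}$. Also,
$$\|\tilde A\|_F^2\le\alpha+(k-i)\sigma_i^2+T\le2(k-i+1)\alpha .$$
So (9) applies and gives (6).

For (7), fix $j$ and let $h$ be the first index with $\xi_{hj}\ge\xi_{ij}/2$. Then also $\sum_{l=h}^iv_l(j)^2\ge\xi_{ij}/2$. Applying (6) at $h$ gives
$$\xi_{ij}\,\mathbb P(\xi_{ij}>x\ell_j)\le\xi_{ij}(32/x)^{(t-h+1)/2}\le2\sum_{l\le i}v_l(j)^2(32/x)^{(t-l+1)/2}.$$
Summing over $j$ leaves a geometric series bounded by $4(32/x)^{1/2}$. □

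A *batch* is a sample with intensity $s\ell_j$, where $s\ge\kappa_0\log(2k)$ and $\kappa_0$ is a sufficiently large absolute constant. Different batches are independent given $G$. Put
$$\varphi_p=s^{-2/3}\quad(p=1,2),\qquad\varphi_p=s^{-1}\quad(p\ge3).$$

**Lemma 4.** *Let $1\le i\le r$, and let $F$ be a fixed matrix with $FV_i=0$. With probability at least $0.99$, one batch supports a matrix $W$ such that*
$$V_i^TW=I,\qquad\|FW\|_F^2\lesssim\varphi_{t-i+1}\|F\|_F^2 .$$
*In particular, with probability at least $0.99$, a batch $S_1$ satisfies*
$$\|P_{S_1}^\perp A_r\|_F^2\lesssim\varphi_{t-r+1}T.\tag{10}$$

**Proof.** Put $\zeta_j=\xi_{ij}/\ell_j$ and $J=\{j:\zeta_j\le x\}$. Here $x=\infty$ if $t-i+1\ge3$, and $x=s^{2/3}$ otherwise.

By (7), there is an absolute constant $x_0$ such that $J_0=\{j:\zeta_j\le x_0\}$ satisfies $V_i^TI_{J_0}V_i\succeq I/2$ with probability at least $0.999$. Each draw from $J_0$ contributes a matrix of norm at most $x_0/s$ to $V_i^TD_{J_0}V_i$. For large $\kappa_0$ we have $J_0\subseteq J$. Theorem A1 then gives $V_i^TD_JV_i\succeq I/4$, except with a further probability $0.001$.

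Take $W=D_JV_i(V_i^TD_JV_i)^{-1}$, so that $\|FW\|_F\le4\|F(D_J-I)V_i\|_F$. By (2),
$$\mathbb E\big[\|F(D_J-I)V_i\|_F^2\mid G\big]\le\|FI_{J^c}\|_F^2\,\|I_{J^c}V_i\|_F^2+\frac1s\sum_{j\in J}\|Fe_j\|^2\zeta_j .$$
If $x=\infty$, the product vanishes and the last term has mean at most $48\|F\|_F^2/s$. Otherwise, (3), (6) and (7) bound the means of the two factors and the last term by
$$4x^{-1/2}\|F\|_F^2,\qquad23x^{-1/2},\qquad8x^{1/2}\|F\|_F^2/s .$$
Apply Markov's inequality separately to these quantities and then to the batch. The claim follows because $x^{-1}=x^{1/2}/s=s^{-2/3}$.

For (10), take $i=r$ and $F=B$, and apply $P_{S_1}^\perp$ to $AW=U_r\Sigma_r+BW$. □

When $r=0$, inequality (10) is trivial.

**Lemma 5.** *Suppose that $r<k$, and let $S=S_1\cup S_2$ consist of two batches. With probability at least $0.99$,*
$$\|P_S^\perp A_k\|_F^2\lesssim\|P_{S_1}^\perp A_r\|_F^2+\varphi_{t-r}T .$$

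**Proof.** Put $V=[v_{r+1},\dots,v_k]$, $E=P_{S_1}^\perp A_r$ and $\zeta_j=d\|Be_j\|^2/(T\ell_j)$. Let $x=\infty$ if $t-r\ge3$, and $x=s^{2/3}$ otherwise. Define
$$J_1=\{j:\zeta_j>x\},\qquad J=\{j\notin J_1:\|V^Te_j\|^2\le s\ell_j\},$$
and form $D_J$ from the second batch. Since $P_S^\perp AD_JV=0$,
$$\|P_S^\perp AV\|_F\le\|E(D_J-I)V\|_F+\|B(D_J-I)V\|_F .$$

Condition on $G$ and $S_1$. By (2), the first term has mean square at most $\|EI_{J^c}\|_F^2+\|EI_J\|_F^2=\|E\|_F^2$.

For $j\notin J\cup J_1$, we have $\|Be_j\|^2\le\frac{T}{ds}\zeta_j\|V^Te_j\|^2$. Hence (2) bounds the mean square of the second term by
$$2\|BI_{J_1}\|_F^2\,\|I_{J_1}V\|_F^2+\frac{2T}{ds}\sum_{j\notin J_1}\zeta_j\|V^Te_j\|^2 .$$
If $x=\infty$, this has mean at most $96T/s$. Otherwise, (3) and (8) give
$$\mathbb E\|BI_{J_1}\|_F^2\le8Tx^{-1/2},\qquad\mathbb E\|I_{J_1}V\|_F^2\le d(16/x)^{d/2}\le4x^{-1/2},$$
where we used $x\ge64$. The last term has mean at most $16Tx^{1/2}/s$.

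Apply Markov's inequality as in Lemma 4, and use $\|P_S^\perp A_k\|_F^2\le\|E\|_F^2+\|P_S^\perp AV\|_F^2$. □

## 4. Modified Nyström Method with a Minimal Sketch

### 4.1. Description of the Algorithm

The selection rule is ordinary leverage score sampling from a sketch, as in [8,9]. The new point is that it works with $k$ or $k+1$ rows.

**Algorithm 1** Column selection from one sketch

1. **Input:** a non-zero matrix $A\in\mathbb R^{m\times n}$, a rank $k$, a sketch size $t$ and a column budget $c$.
2. Form $GA$, where $G\in\mathbb R^{t\times m}$ is Gaussian.
3. Compute the leverage scores $\ell_j$ of the row space of $GA$.
4. Draw $c$ independent indices with probabilities proportional to $\ell_j$, and call their set $S$.
5. **Output:** $S$. For symmetric $A$, also form $C=A_S$ and $U=C^\dagger(P_SAP_S)_k(C^\dagger)^T$.

### 4.2. Analysis of Running Time

Steps 2–4 form a $(t,c)$-selector. They use $t$ matrix–vector products, which can run in parallel, and $O(tm+nt^2+c)$ further operations. The saving over [1] is in the number of products and the size of the sketch. For an explicitly stored matrix the products cost $O(t\operatorname{nnz}(A))$, which exceeds the $O(\operatorname{nnz}(A)\log n)$ term of [1] when $k\gg\log n$.

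### 4.3. Error Bound

**Theorem 2.** *There is an absolute constant $\kappa$ with the following property. Let $k\ge1$ and $0<\epsilon\le1$, and run Algorithm 1 with either*

- *$t=k+1$ and $c\ge\kappa k(\log(2k)+\epsilon^{-1})$, or*
- *$t=k$ and $c\ge\kappa k(\log(2k)+\epsilon^{-3/2})$.*

*With probability at least $0.9$, we have $\|P_S^\perp A_k\|_F^2\le\epsilon T/4$. On this event $S$ is $\epsilon$-good, and for symmetric $A$,*
$$\|A-CUC^T\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2 .$$
*The core $U$ has rank at most $k$, and it is SPSD whenever $A$ is.*

The proof is in Appendix B.

## 5. Lower Bounds

**Theorem 3.**

*(a) Let $t<k\le n$ and $c\le n/20$. For every $(t,c)$-selector, there is an $n\times n$ SPSD matrix of rank $k$ whose range is spanned by the selected columns with probability at most $0.1$.*

*(b) There is an absolute constant $\epsilon_0>0$ such that, for $k\ge1$ and $0<\epsilon\le\epsilon_0/k^2$, some $n=\Theta(\epsilon^{-3/2})$ has the following property. For every $(k,c)$-selector with $c\le n/100$, there is an $n\times n$ positive definite matrix on which the output is $\epsilon$-good with probability at most $0.1$.*

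Part (a) excludes every finite error ratio, with a core of any rank. If $\epsilon>\epsilon_0/k^2$, then $\epsilon^{-3/2}\lesssim k/\epsilon$. Thus part (b) and [4,5] together give the middle line of the table.

The construction hides $M$ important columns among about $M^3$ columns of noise. A large component of rank $k-1$ uses up all but one row of the sketch. Under the remaining probe, some important column has a response below the noise level. Missing it costs a relative error of order $M^{-2}$. Sending the leading eigenvalues to infinity is a device also used in lower bounds for the range finder [11].

### 5.1. Reduction to One Probe

Let $X\in\mathbb R^{n\times(k-1)}$ be Gaussian. Our inputs have the form
$$A=\Lambda XX^T+E,\tag{11}$$
where $E$ is symmetric and independent of $X$, and $\Lambda$ is large. Enlarging the row space of $\Omega$ can only help a selector. We may therefore assume that $\Omega$ has $t\in\{k-1,k\}$ orthonormal rows.

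If $t=k-1$, put $E'=0$. If $t=k$, let $\omega$ be the unit vector in the row space of $\Omega$ with $X^T\omega=0$, which is almost surely unique up to sign. In that case put
$$E'=E-(I-\omega\omega^T)E(I-\omega\omega^T).$$
This matrix is determined by $\omega$ and $E\omega$.

**Lemma 6.** *For fixed $\Omega$ and $E$, the total variation distance between $\Omega(\Lambda XX^T+E)$ and $\Omega(\Lambda XX^T+E')$ tends to zero as $\Lambda\to\infty$.*

**Proof.** The sketches coincide if $k=1$, so let $k\ge2$. If $t=k$, condition on the line spanned by $\omega$. Let $O_0$ be an orthonormal basis of the row space of $\Omega$, restricted to $\omega^\perp$ when $t=k$. Let $O_1$ be an orthonormal basis of the kernel of $\Omega$, and put $X_a=O_a^TX$.

The sketch of a symmetric matrix $H$ is equivalent to the pair $(O_0^THO_0,\,O_0^THO_1)$, together with $H\omega$ when $t=k$. Both matrices in the lemma have $H\omega=E\omega$. After division by $\Lambda$, the pair for the second matrix is
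$$(X_0X_0^T,\;X_0X_1^T).$$
The pair for the first is its translate by $(O_0^TEO_0,\,O_0^TEO_1)/\Lambda$.

The matrix $X_0X_0^T$ is Wishart of order $k-1$ with $t$ degrees of freedom. For $t=k$, this holds because its conditional law is rotation invariant and its eigenvalues are those of $(\Omega X)^T\Omega X$, which is independent of the line spanned by $\omega$. Given $X_0$, the matrix $X_0X_1^T$ is a non-degenerate Gaussian. The pair therefore has a density, and translation is continuous in $L^1$. □

### 5.2. The Hard Matrices

Let $M$ be a large integer, $n=4M^3$ and $\nu=2\cdot10^6/M$. For each $i\le M$, independently draw indices $j_i,l_i,h_i$ uniformly from $[n]$, numbers $\alpha_i,\beta_i$ uniformly from $[-4,4]$, and $\gamma_i$ uniformly from $[65,83]$. Put
$$\Phi_i=\begin{pmatrix}2&1&\alpha_i\\1&2&\beta_i\\\alpha_i&\beta_i&\gamma_i\end{pmatrix},\qquad Q_i=[e_{j_i},e_{l_i},e_{h_i}],\qquad f=\frac1{\sqrt M}\sum_ie_{l_i}.$$
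A Schur complement shows that $\Phi_i\succeq I/2$, and the trace shows that $\Phi_i\preceq87I$.

With an independent $n\times n$ Gaussian matrix $H$, define $Z=(H+H^T)/\sqrt{2n}$ and
$$\Phi=\sum_iQ_i\Phi_iQ_i^T,\qquad E_0=\Phi+200ff^T,\qquad E=E_0+\nu(4I+Z).\tag{12}$$

**Lemma 7.** *Let $M$ be sufficiently large. Suppose a procedure chooses a unit vector $\omega$ independently of the construction, observes $E\omega$, and returns at most $n/100$ indices. Its output contains all of $j_1,\dots,j_M$ with probability at most $0.04$.*

**Proof.** Fix the randomness of the procedure, and order the coordinates by $|\omega_j|$. Let $\mathcal L$ contain the smallest $n/2$ coordinates and $\mathcal M$ the next $n/4$. Then $|\omega_h|\le2/\sqrt n$ on $\mathcal M$.

Consider a block with $j,l\in\mathcal L$ and $h\in\mathcal M$, dropping the subscript $i$. Write $(\omega_j,\omega_l,\omega_h)=\omega_h(a,b,1)$ with $|a|,|b|\le1$, taking $a=b=0$ if $\omega_h=0$. The block contributes $\omega_h(\rho_1e_j+\rho_2e_l+\rho_3e_h)$ to $E\omega$, where
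$$\rho=(2a+b+\alpha,\;a+2b+\beta,\;a\alpha+b\beta+\gamma).$$
Call such a block *silent* if
$$\rho\in\mathcal R=[-\nu/100,\nu/100]\times[-1,1]\times[73,75].$$

The map $(\alpha,\beta,\gamma)\mapsto\rho$ preserves volume. For $\nu\le100$, the preimage of $\mathcal R$ lies in the parameter box, whatever $a$ and $b$ are. Each block is therefore silent with probability
$$\frac1{16}\cdot\frac{8\nu/100}{8\cdot8\cdot18}>\frac8M .$$
Moreover, given that a block is silent, $(j,l,h,\rho)$ is uniform on $\mathcal L\times\mathcal L\times\mathcal M\times\mathcal R$.

A silent block exists except with probability at most $e^{-8}$. Condition on which block is the first silent one, on its $l,h,\rho$, and on all other blocks. Its index $j$ is still uniform on $\mathcal L$, and
$$E\omega=w+\omega_h\rho_1e_j+\nu Z\omega$$
for a fixed vector $w$.

The last term is Gaussian with covariance $\nu^2(I+\omega\omega^T)/n$, while $|\omega_h\rho_1|\le\nu/(50\sqrt n)$. By Pinsker's inequality, deleting the middle term changes the law of the observation by at most $0.01$ in total variation. After this deletion, the observation is independent of $j$, so $j$ is returned with probability at most $0.02$. Finally, $e^{-8}+0.01+0.02<0.04$. □

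**Lemma 8.** *There are absolute constants $M_0$ and $\epsilon_1>0$ such that the following holds for $M\ge\max(M_0,k)$ and all sufficiently large $\Lambda$. With probability at least $1/2$, the matrix given by (11) and (12) is positive definite, and every $(\epsilon_1/M^2)$-good set contains $j_1,\dots,j_M$.*

**Proof.** Let $\mathcal I$ be the set of drawn indices and $P_X$ the projector onto the range of $X$. With probability tending to one as $M\to\infty$, uniformly in $k\le M$,
$$|\mathcal I|=3M,\qquad\|Z\|_2\le3,\qquad\|I_{\mathcal I}P_X\|_2\le4/M .$$
The first claim is a union bound. The others follow from Theorem A2, using $\|I_{\mathcal I}P_X\|_2\le\|I_{\mathcal I}X\|_2/\sigma_{\min}(X)$ when $k\ge2$.

Work on this event. Then $E\succeq\nu I$, so $A$ is positive definite. Also $T\le\|E\|_F^2\lesssim M$.

*The leading eigenvector of $E_0$.* The largest eigenvalue $\lambda$ of $E_0$ lies in $[200,287]$, and the second is at most $87$. The leading unit eigenvector $u_0$ is proportional to $(\lambda I-\Phi)^{-1}f$, a vector of norm at most $1/113$. By the cofactor formula,
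$$\big[(\lambda I-\Phi_i)^{-1}\big]_{12}=\frac{\lambda-\gamma_i+\alpha_i\beta_i}{\det(\lambda I-\Phi_i)}\ge\frac{101}{287^3}.$$
Hence $|u_0(j_i)|\gtrsim M^{-1/2}$ for every $i$.

*Passing to $A$.* Put $\Pi=I-P_X$, $F=\Pi E\Pi$ and $\Delta=F-E_0$. Then $F\succeq\nu\Pi$ and
$$\|\Delta\|_2\le7\nu+2\|E_0P_X\|_2\lesssim1/M .$$
Because of the spectral gap, the leading eigenvector of $F$ is within $O(1/M)$ of $\pm u_0$.

Fix $j=j_i$. There is a vector $z_0$ with $E_0z_0=e_j$ and $\|z_0\|\le2$. Therefore
$$\|F^\dagger e_j\|=\|\Pi z_0-F^\dagger\Delta z_0\|\le2+2\|\Delta\|_2/\nu\lesssim1 .$$
Block inversion gives $A^{-1}\to F^\dagger$ as $\Lambda\to\infty$. For large $\Lambda$, the eigenvalues and eigenvectors of $A$ thus satisfy
$$199\le\sigma_k\le288,\qquad\sigma_{k+1}\le88,\qquad|u_k(j)|\gtrsim M^{-1/2},\qquad\|A^{-1}e_j\|\lesssim1 .$$
The required size of $\Lambda$ is almost surely finite on our event. Every sufficiently large fixed $\Lambda$ therefore gives these bounds, for all $i$, with probability at least $1/2$.

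*The cost of omitting column $j$.* The unit vector $z=A^{-1}e_j/\|A^{-1}e_j\|$ is orthogonal to every other column of $A$, and
$$|z^Tu_k|=\frac{|u_k(j)|}{\sigma_k\|A^{-1}e_j\|}\gtrsim M^{-1/2}.$$
Let $\hat A$ have rank at most $k$ and lie in the span of the other columns. Let $P$ project onto its range, and put $q_l=\|Pu_l\|^2$. Then $\sum_lq_l\le k$ and $1-q_k\ge(z^Tu_k)^2$. Consequently,
$$\|A-\hat A\|_F^2-T\ge\sum_{l\le k}\sigma_l^2(1-q_l)-\sum_{l>k}\sigma_l^2q_l\ge(\sigma_k^2-\sigma_{k+1}^2)(1-q_k)\gtrsim\frac1M\gtrsim\frac T{M^2}.$$
Choose $\epsilon_1$ smaller than the implied constant. □

**Proof of Theorem 3.** For (a), use (11) with $E=e_je_j^T$ and $j$ uniform on $[n]$. Almost surely, $A$ has rank $k$ and all columns other than $j$ lie in the range of $X$. By Lemma 6 and dominated convergence, $\mathbb P(j\in S)\le c/n+o(1)$ as $\Lambda\to\infty$. Averaging gives a fixed matrix as claimed.

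For (b), take $M=\lfloor\sqrt{\epsilon_1/\epsilon}\rfloor$. If $\epsilon_0$ is small enough, then $M\ge\max(M_0,k)$. A one-probe procedure can draw $\Omega$ and $X$, query $E\omega$, and run the selector on $\Omega(\Lambda XX^T+E')$. Lemmas 6 and 7 and dominated convergence show that, for large $\Lambda$, the selector applied to $A$ returns all the $j_i$ with probability at most $0.05$.

Conditioned on the event in Lemma 8, its output is therefore $\epsilon$-good with probability at most $0.1$. Some fixed matrix in that event has the same property. □

## 6. Conclusions

For rank-$k$ approximation from a non-adaptive sketch, $k$ rows are the minimum for any guarantee that uses $o(n)$ columns. Exactly $k+1$ rows are the minimum for a column count linear in $1/\epsilon$. The selection step of [1] can thus be reduced to $k+1$ rows with the same order of columns, and no further.

Three points are not settled here: the optimal dependence on $k$ when $t=k$, whether the $k\log k$ term can be removed when $t=k+1$, and the rate at $t=k$ for cores of unrestricted rank.

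## Appendix A. Results Quoted in the Proofs

**Theorem A1** ([21])**.** *Let $Y$ be a sum of independent SPSD matrices of order $p$, each of norm at most $L$. If $\mathbb EY\succeq\mu I$, then*
$$\mathbb P(\lambda_{\min}(Y)<\mu/2)\le pe^{-\mu/(8L)}.$$

The same bound holds when fixed summands of norm at most $L$ are repeated independent Poisson numbers of times, by taking limits of binomial variables.

**Theorem A2** ([22])**.** *Let $H$ be an $a\times b$ Gaussian matrix with $a\ge b$. For $x>0$, each of the inequalities*
$$\sigma_{\max}(H)\le\sqrt a+\sqrt b+x,\qquad\sigma_{\min}(H)\ge\sqrt a-\sqrt b-x$$
*fails with probability at most $e^{-x^2/2}$. For $a=b=n$, the norm of $(H+H^T)/\sqrt{2n}$ tends to $2$ in probability.*

## Appendix B. Proof of Theorem 2

**Step 1: reduction to batches.** Zero columns are never drawn and can be ignored. Put $s=c/(10t)$. Given $G$, the union of five batches consists of a Poisson number of independent leverage score draws, with mean at most $c/2$. For large $\kappa$, Chebyshev's inequality lets us couple the batches inside the output of Algorithm 1 with probability at least $0.99$.

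Adding columns cannot increase $\|P_S^\perp A_k\|_F$. We may therefore work with $S=S_1\cup\dots\cup S_5$.

If $\operatorname{rank}A\le k$, then $\mathcal Y$ is almost surely the row space of $A$. Apply Theorem A1 to an orthonormal basis of that space. It shows that one batch spans the range of $A$ with probability at least $0.99$. From now on, assume $\operatorname{rank}A>k$.

For $t=k$, inequality (10) and Lemma 5 give $\|P_S^\perp A_k\|_F^2\lesssim s^{-2/3}T$, which suffices. For $t=k+1$, it suffices to prove
$$\|P_S^\perp A_k\|_F^2\lesssim T/s.\tag{A1}$$
The same two results give (A1) when $r\le k-2$. It remains to treat $t=k+1$ with $r\in\{k-1,k\}$. Terms involving $V_0$ are omitted below.

**Step 2: a deterministic bound on the residual.** By (10), with probability at least $0.99$ we have $\|P_{S_1}^\perp A_r\|_F^2\le T$. Put
$$R=P_{S_1}^\perp A,\qquad F=\begin{pmatrix}\sqrt T\,V_r^T\\B\end{pmatrix}.$$
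Then $\|R\|_F^2\le3T$, and $\|Rw\|^2\le2\|Fw\|^2$ for every $w\in\mathbb C^n$.

**Step 3: extracting two probes.** Apply (5) with $\mathcal F=\operatorname{range}(U_{k-1})$ and $p=2$. The complex span of $\mathcal Y$ contains a vector
$$y=\eta\quad(r=k-1),\qquad y=\sigma_kg_0v_k+\eta\quad(r=k),$$
where $\eta\sim\mathcal{CN}(0,B^TB)$ and $g_0\sim\mathcal{CN}(0,1)$ are independent.

Put $\tau=s/(100(\sigma_k^2+T))$. Since $\mathbb E\|y\|^2=\sigma_k^2+T$, with probability at least $0.99$,
$$s\ell_j\ge\tau|y_j|^2\quad\text{for all }j.\tag{A2}$$

Let $S^\circ$ be an auxiliary sample with intensity
$$\mu_j=\tau|y_j|^2+\xi_{rj}\log(1+s).$$
Given $G$, it can be coupled inside $S_2\cup S_3$ except with probability at most $\sum_j(\mu_j-2s\ell_j)_+$. On the event (A2), this sum is at most
$$\log(1+s)\sum_j\xi_{rj}\mathbf 1_{\xi_{rj}\log(1+s)>s\ell_j}.$$
By (7), the last expression has mean at most $23s^{-1/2}\log^{3/2}(1+s)\le0.01$.

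Define the seminorm
$$\delta(v)=\min\{\|F(v-w)\|:w\in\mathbb C^n\text{ is supported on }S^\circ\}.$$
When Step 2 and the coupling succeed, $\|P_S^\perp Av\|\le\sqrt2\,\delta(v)$ for all $v$.

The following expectations are taken without conditioning on these successes. On an enlarged probability space, write $\eta=\eta'+\eta''$. Here $\eta'$ and $\eta''$ are independent $\mathcal{CN}(0,B^TB/2)$ vectors, also independent of $g_0$. Because $BV_r=0$,
$$\log\big(I+\tfrac\tau2F^TF\big)=\log\big(I+\tfrac\tau2B^TB\big)+\log\big(1+\tfrac{\tau T}2\big)V_rV_r^T .$$
Condition on $(g_0,\eta'')$ and apply Lemma 1 to the first part of the intensity $\mu$. Since $\tau T/2\le s$, Lemma 2 then applies to $\sqrt{\tau/2}\,F$. For every vector $v$ determined by $(g_0,\eta'')$, it gives
$$\mathbb E\,\delta(v)^2\le\frac2\tau\,\mathbb E\|v\|^2.\tag{A3}$$
By symmetry, (A3) also holds for vectors determined by $(g_0,\eta')$.

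**Step 4: the case $r=k-1$.** Here $\sigma_k^2<T$, so $1/\tau\le200T/s$. Apply (A3) to $v_k$. Markov's inequality gives $\|P_S^\perp Av_k\|^2\lesssim T/s$. Since $t-r+1=3$, inequality (10) gives $\|P_S^\perp A_{k-1}\|_F^2\lesssim T/s$. Their sum is (A1).

**Step 5: the case $r=k$.** Now $1/\tau\le200\sigma_k^2/s$. Applying (A3) to $\eta'$ and $\eta''$ gives
$$\mathbb E\,\delta(\eta)^2\le2\,\mathbb E\,\delta(\eta')^2+2\,\mathbb E\,\delta(\eta'')^2\le4T/\tau .$$
Form $D=D_{[n]}$ from the fourth batch. On the events in Step 2 and (A2), identity (2) gives
$$\mathbb E\big[\|R(D-I)y\|^2\mid G,S_1\big]\le\|R\|_F^2/\tau\le3T/\tau .$$
Moreover, $\|P_S^\perp Ay\|\le\|R(D-I)y\|$, and $|g_0|^2\ge0.01$ with probability at least $0.99$. Two applications of Markov's inequality yield
$$\|P_S^\perp Av_k\|^2=\frac{\|P_S^\perp A(y-\eta)\|^2}{\sigma_k^2|g_0|^2}\lesssim\frac T{\tau\sigma_k^2}\lesssim\frac Ts .$$

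If $k\ge2$, apply Lemma 4 to the fifth batch, with $i=k-1$ and the matrix obtained by stacking $B$ and $\sqrt T\,v_k^T$. It supplies $W$ with
$$V_{k-1}^TW=I,\qquad\|BW\|_F^2\lesssim T/s,\qquad\|v_k^TW\|^2\lesssim1/s .$$
Applying $P_S^\perp$ to $AW=U_{k-1}\Sigma_{k-1}+Av_k(v_k^TW)+BW$ gives $\|P_S^\perp A_{k-1}\|_F^2\lesssim T/s$. This proves (A1).

In each case we excluded at most eight events, each of probability at most $0.01$. For large $\kappa$, we conclude that $e:=\|P_S^\perp A_k\|_F^2\le\epsilon T/4$ with probability at least $0.9$.

**Step 6: the two approximations.** Write $P=P_S$ for the output of Algorithm 1. Orthogonality of the row spaces gives $\|A-PA_k\|_F^2=T+e$, so $S$ is $\epsilon$-good.

Let $A$ be symmetric, with eigenvalues $\lambda_i$ ordered by magnitude. Since $A_k-PA_kP=P^\perp A_k+PA_kP^\perp$, its squared Frobenius norm is at most $2e$. Using $(A-A_k)A_k=0$, we also have
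$$\big|\langle A-A_k,\,A_k-PA_kP\rangle\big|=\Big|\sum_{i\le k}\lambda_i(P^\perp u_i)^T(A-A_k)(P^\perp u_i)\Big|\le\sum_{i\le k}\lambda_i^2\|P^\perp u_i\|^2=e .$$
Thus $\|A-PA_kP\|_F^2\le T+4e$.

Finally, $CUC^T=(PAP)_k$ is the closest matrix to $A$ among matrices $PXP$ of rank at most $k$. Its squared error is therefore at most $T+4e\le(1+\epsilon)T$. The rank and semi-definiteness of $U$ follow from its definition. □

## References

1. Zhang, W.; Sun, Z.; Liu, J.; Chen, S. A more efficient and practical modified Nyström method. *Mathematics* **2023**, *11*, 2433.
2. Wang, S.; Zhang, Z. Improving CUR matrix decomposition and the Nyström approximation via adaptive sampling. *J. Mach. Learn. Res.* **2013**, *14*, 2729–2769.
3. Wang, S.; Luo, L.; Zhang, Z. SPSD matrix approximation vis column selection: Theories, algorithms, and extensions. *J. Mach. Learn. Res.* **2016**, *17*, 1697–1745.
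4. Deshpande, A.; Vempala, S. Adaptive sampling and fast low-rank matrix approximation. In *APPROX–RANDOM*, 2006; pp. 292–303.
5. Boutsidis, C.; Drineas, P.; Magdon-Ismail, M. Near-optimal column-based matrix reconstruction. *SIAM J. Comput.* **2014**, *43*, 687–717.
6. Boutsidis, C.; Woodruff, D.P. Optimal CUR matrix decompositions. *SIAM J. Comput.* **2017**, *46*, 543–589.
7. Deshpande, A.; Rademacher, L.; Vempala, S.; Wang, G. Matrix approximation and projective clustering via volume sampling. *Theory Comput.* **2006**, *2*, 225–247.
8. Drineas, P.; Mahoney, M.W.; Muthukrishnan, S. Relative-error CUR matrix decompositions. *SIAM J. Matrix Anal. Appl.* **2008**, *30*, 844–881.
9. Drineas, P.; Magdon-Ismail, M.; Mahoney, M.W.; Woodruff, D.P. Fast approximation of matrix coherence and statistical leverage. *J. Mach. Learn. Res.* **2012**, *13*, 3475–3506.
10. Halko, N.; Martinsson, P.G.; Tropp, J.A. Finding structure with randomness. *SIAM Rev.* **2011**, *53*, 217–288.
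11. Epperly, E.N.; Webber, R.J. Sharp analysis of sketched least squares and randomized low-rank approximation. *arXiv* **2026**, arXiv:2605.19096.
12. Cohen, M.B.; Elder, S.; Musco, C.; Musco, C.; Persu, M. Dimensionality reduction for k-means clustering and low rank approximation. In *STOC*, 2015; arXiv:1410.6801.
13. Cohen, M.B.; Musco, C.; Musco, C. Input sparsity time low-rank approximation via ridge leverage score sampling. In *SODA*, 2017; arXiv:1511.07263.
14. Cortinovis, A.; Kressner, D. Adaptive randomized pivoting for column subset selection, DEIM, and low-rank approximation. *arXiv* **2024**, arXiv:2412.13992.
15. Epperly, E.N. Adaptive randomized pivoting and volume sampling. *arXiv* **2025**, arXiv:2510.02513.
16. Macchi, O. The coincidence approach to stochastic point processes. *Adv. Appl. Probab.* **1975**, *7*, 83–122.
17. Marcus, M. The permanent analogue of the Hadamard determinant theorem. *Bull. Amer. Math. Soc.* **1963**, *69*, 494–496.
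18. Bargmann, V. On a Hilbert space of analytic functions and an associated integral transform, Part I. *Comm. Pure Appl. Math.* **1961**, *14*, 187–214.
19. Chen, Y.; Epperly, E.N.; Tropp, J.A.; Webber, R.J. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. *arXiv* **2022**, arXiv:2207.06503.
20. Dereziński, M.; Khanna, R.; Mahoney, M.W. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. In *NeurIPS*, 2020.
21. Tropp, J.A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **2012**, *12*, 389–434.
22. Davidson, K.R.; Szarek, S.J. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1; North-Holland, 2001; pp. 317–366.
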